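# Sharp Bounds for Deterministic Excessive Gap Methods with Euclidean Prox-Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how small the smoothness parameters $\mu_1,\mu_2$ in Nesterov's excessive gap condition can be made with a given number of oracle calls. The results concern deterministic methods, Euclidean prox-functions, and the worst case over all dimensions. The coupling operator $H$, with $\|H\|\le h$, is accessed only through products. When the two convex terms are handled exactly, $N$ rounds of products with $H$ and $H^*$ suffice if and only if $\mu_1\mu_2\ge h^2/(N+1)^2$. When one term is $\sigma$-strongly convex and is not smoothed, they suffice if and only if $\mu_1\ge (h^2/\sigma)\tan^2\frac{\pi}{2N+2}$. For general convexity parameters, a scalar recursion gives the optimal number of products to within one. When smooth terms are added and each round also returns one gradient of each, the optimal number of rounds is asymptotic to the mean length of two explicit parabolic arcs. These results give the limits of improvement, in this model, for the estimates in Xia's work on conic least squares problems.

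**Keywords:** Excessive gap technique, Lower complexity bounds, Bilinear saddle-point problem, Optimal gradient methods, Conic least squares problem.

**Mathematics Subject Classification:** 90C25, 90C47, 90C60.

## 1 Introduction

Nesterov's excessive gap technique [11] smooths a primal and a dual problem together and keeps the two smoothed values in reversed order. Xia [14] extended it to problems with smooth terms on both sides and applied it to least squares over convex cones. This paper asks how far the resulting estimates can be improved.

Let $E_1,E_2$ be finite-dimensional Euclidean spaces, and let $H:E_1\to E_2$ be linear with $\|H\|\le h$. Consider the saddle function

$$\mathcal L(x,u)=g_1(x)+f_1(x)+\langle Hx,u\rangle-f_2(u)-g_2(u).\tag{1.1}$$

The functions $g_i$ are closed, proper and convex, and they include the indicators of the feasible sets. The functions $f_i$ are convex on all of $E_i$, with $L_i$-Lipschitz gradients. Take $\frac12\|\cdot\|^2$ as the prox-function of both spaces. A pair $(\bar x,\bar u)$ satisfies the *excessive gap condition* with parameters $\mu_1,\mu_2\ge0$ if

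$$\sup_u\Big\{\mathcal L(\bar x,u)-\frac{\mu_2}2\|u\|^2\Big\}\le\inf_x\Big\{\mathcal L(x,\bar u)+\frac{\mu_1}2\|x\|^2\Big\}.\tag{1.2}$$

If $\operatorname{dom}g_i$ lies in the ball of radius $R_i$ about the origin, then (1.2) bounds the duality gap by $\frac12(\mu_1R_1^2+\mu_2R_2^2)$.

In this notation, the modified METHOD 1 of [14, Theorem 4.1], with its first parameter set, has a gap of at most $(2hR_1R_2+L_1R_1^2+L_2R_2^2)/(k+1)$ after $k$ iterations. Each iteration makes three products with $H$ or $H^*$. METHOD 2 applies when the term in $u$ is $\sigma$-strongly convex. It makes two products per iteration, and its gap is at most $2LR_1^2/((k+1)(k+2))$ with $L=h^2/\sigma$; see [14, Theorem 4.3].

**The model.** A method is deterministic, and it knows $g_1$, $g_2$ and all the constants. In one *round* it names points $x,x'\in E_1$ and $u,u'\in E_2$. It then receives $Hx$, $H^*u$, and the values and gradients of $f_1$ at $x'$ and $f_2$ at $u'$. A *product* is a single multiplication by $H$ or by $H^*$. The pair $(\mu_1,\mu_2)$ is *reachable* with a given budget if some method always returns a point satisfying (1.2) within that budget, in every dimension. No span condition is imposed on the method.

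The modified METHOD 1 solves the two inner problems of (1.2) exactly. For such methods the smooth terms can be absorbed into $g_1,g_2$, so that $f_1=f_2=0$. In this case the paper proves the following.

- For general convexity parameters of $g_1,g_2$, a scalar recursion yields an integer $K$ such that $K$ products suffice and $K-1$ rounds are necessary (Theorem 3.1).
- In the setting of METHOD 1, the smallest duality gap that can be guaranteed after $N$ rounds is exactly $hR_1R_2/(N+1)$ (Theorem 3.2). Thus the terms with $L_1,L_2$ can be removed. The remaining term can be lowered by an asymptotic factor of $6$, and no more.
- In the setting of METHOD 2, that gap is exactly $\frac12LR_1^2\tan^2\frac{\pi}{2N+2}$ (Theorem 3.3). The possible improvement is an asymptotic factor of $64/\pi^2$.

When $f_1,f_2$ are available only through the oracle, the optimal number of rounds is $(1+o(1))T$ as $T\to\infty$, uniformly in the data (Theorem 4.1). Here

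$$T=\frac12\sum_{\pm}\int_0^1\sqrt{\frac{h^2}{\mu_1\mu_2}+\frac1{2s}\bigg(\sqrt{\frac{L_1}{\mu_1}}\pm\sqrt{\frac{L_2}{\mu_2}}\bigg)^2}\;ds.\tag{1.3}$$

Each of the two integrals is the length of an arc of a parabola.

The orders of these estimates are known. Upper bounds appear in [2, 3, 11, 13], and the lower bounds of Ouyang and Xu [12] match them up to constant factors. Sharp constants are known in special cases. Nemirovsky [9] found the exact complexity of linear operator equations, and the lower bound of Theorem 3.2 is essentially his. With constraints, the ergodic estimate of Chambolle and Pock [1] for their over-relaxed method gives about $2hR_1R_2/N$. The method of Theorem 3.2 averages two runs of theirs at the limiting relaxation parameter.

For minimization without coupling, the method of Kim and Fessler [7] attains Drori's lower bound [4], and OptISTA [6] is exactly optimal for composite problems. In the setting of METHOD 2, OptISTA bounds the objective error by about $4LR_1^2/N^2$ after $N$ products. Theorem 3.3 uses the structure of (1.1) to replace $4$ by $\pi^2/8$, and it bounds the duality gap. Performance estimation problems for bilinear couplings are formulated in [8].

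The main new results are Theorems 3.1, 3.3 and 4.1. Several ideas in their proofs are borrowed. Choosing a method so as to cancel the cross terms of a certificate follows Drori and Taylor [5]. The gradient steps of §§4.1 are modelled on [6, 7]. The smooth functions of §§4.2 modify Drori's construction [4], and the resisting oracle is that of [9, 10].

The rest of the paper has four sections. §2 rewrites condition (1.2) and proves three lemmas. §3 treats the case $f_1=f_2=0$, §4 adds the smooth terms, and §5 returns to conic least squares.

## 2 The Reformulation

**Some notations.** Regard $E_1,E_2$ as orthogonal subspaces of $E=E_1\oplus E_2$. For $z=(x,u)$, denote

$$Sz=(H^*u,-Hx),\quad G(z)=g_1(x)+g_2(u),\quad \Phi(z)=f_1(x)+f_2(u),\quad \|z\|_\mu^2=\mu_1\|x\|^2+\mu_2\|u\|^2.$$

The operator $S$ is skew-symmetric, maps each subspace into the other, and has norm $\|H\|$. Every skew-symmetric operator that exchanges the subspaces comes from some $H$. Put

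$$\Delta(\bar z,z)=\mathcal L(\bar x,u)-\mathcal L(x,\bar u)=(G+\Phi)(\bar z)-(G+\Phi)(z)+\langle Sz,\bar z\rangle .$$

The duality gap of $\bar z$ is $\sup_z\Delta(\bar z,z)$, and (1.2) reads

$$\Delta(\bar z,z)\le\tfrac12\|z\|_\mu^2\qquad\text{for all }z\in\operatorname{dom}G.\tag{2.1}$$

If $\mu_1,\mu_2>0$, rescaling the two spaces gives $\mu_1=\mu_2=1$ and replaces $L_i$ and $h^2$ by

$$a_i=L_i/\mu_i,\qquad c=h^2/(\mu_1\mu_2).\tag{2.2}$$

### 2.1 Two Inequalities

The first lemma shows that proximal steps can cancel a sum of cross terms.

**Lemma 2.1.** *Let $g$ be closed, proper and convex, and let $\lambda_1,\dots,\lambda_n>0$ sum to one. Suppose that $\ell_0=0$ and $\ell_k-\ell_{k-1}\in\lambda_k\partial g(z_k)$ for $1\le k\le n$. Then for any $z_{n+1}\in\operatorname{dom}g$,*

$$g\Big(\sum_{k=1}^n\lambda_kz_k\Big)-g(z_{n+1})\le-\sum_{k=1}^n\langle\ell_k,z_{k+1}-z_k\rangle .$$

*If $\ell_k=b_k-\kappa_kz_k$, where $\kappa_k>0$ and $b_k$ is known beforehand, the $k$th inclusion is solved by*

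$$z_k=\arg\min_z\Big\{\lambda_kg(z)+\frac{\kappa_k}2\|z\|^2-\langle b_k-\ell_{k-1},z\rangle\Big\}.\tag{2.3}$$

*Proof.* By convexity, the left side is at most $\sum_k\langle\ell_k-\ell_{k-1},z_k-z_{n+1}\rangle$. Summation by parts gives the inequality. The inclusion is the optimality condition of (2.3). ∎

The second lemma will remove the cross terms that a method cannot compute in time.

**Lemma 2.2.** *Let $h>0$, and let $m_j,w_j\ge0$ satisfy $hw_j\le\sqrt{m_jm_{j+1}}$. Put $r_j=hw_j/\sqrt{m_jm_{j+1}}$, with $r_j=0$ if $w_j=0$, and*

$$\theta_{ij}=(-1)^{\lfloor (j-i)/2\rfloor}\sqrt{m_im_j}\;r_i\cdots r_{j-1}\qquad(i<j).$$

*Then $\theta_{j,j+1}=hw_j$ and $\theta_{j,j+2}\le0$. For any finite sequence of vectors $d_j$ lying alternately in $E_1$ and $E_2$,*

$$\sum_j\Big[\frac{m_j}2\|d_j\|^2+\sum_{i<j}\theta_{ij}\big\langle d_j,(I+S/h)d_i\big\rangle\Big]\ge0.\tag{2.4}$$

*Proof.* The first two claims follow from the definition. Starting from zero vectors, define

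$$v_j=\sqrt{m_j}\,d_j-r_{j-1}v'_{j-1},\qquad v_j'=r_{j-1}v_{j-1}.$$

Then $v_j$ lies in the same subspace as $d_j$, and $v'_j$ lies in the other. By induction,

$$v_j+v_j'=\sum_{i\le j}(-1)^{\lfloor (j-i)/2\rfloor}\sqrt{m_i}\;r_i\cdots r_{j-1}\,d_i .$$

Since $\|S\|\le h$, the number $\mathcal E_j=\frac12\|v_j\|^2+\frac12\|v'_j\|^2+\langle v_j,Sv_j'\rangle/h$ is nonnegative. By skew-symmetry,

$$\mathcal E_j-r_{j-1}^2\mathcal E_{j-1}=\frac{m_j}2\|d_j\|^2+\sqrt{m_j}\,\big\langle d_j,\;v_j-\sqrt{m_j}\,d_j+Sv'_j/h\big\rangle,$$

which is the $j$th bracket in (2.4). The sum of these differences is nonnegative because $r_j\le1$. ∎

### 2.2 Chains

The hard instances are written in terms of a finite orthonormal family, each member of which lies in $E_1$ or $E_2$. The operator $H$ and the functions $f_i$ act only through the coordinates in this family. Call such an instance a *chain of length $n$* if the family is divided into levels $1,\dots,n+1$ with two properties.

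1. The functions $g_1,g_2$ do not depend on the position of the levels above $1$.
2. For $1\le k\le n$, if the query points are orthogonal to all levels above $k$, the answer is determined by the query and the levels $1,\dots,k+1$.

**Lemma 2.3.** *Given a chain of length $n$ and a method using $n-1$ rounds, the family can be placed, in spaces of large enough dimension, so that the output is orthogonal to level $n+1$.*

*Proof.* Place level $1$ arbitrarily. After the query of round $k$ is named, place level $k+1$ orthogonally to the earlier levels and to all query points so far. Answer according to property 2. At the end, place level $n+1$ orthogonally to the earlier levels, the queries and the output. Every answer is correct for the final instance. ∎

## 3 Excessive Gap Method with Exact Subproblems

In this section $f_1=f_2=0$, $h>0$, and $g_i^0=g_i-\frac{\sigma_i}2\|\cdot\|^2$ is convex for given numbers $\sigma_i\ge0$.

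### 3.1 Admissible Sequences

Assume that $\mu_1+\mu_2>0$ and that $\mu_i+\sigma_i>0$ for $i=1,2$. Give each integer $j$ a *side* $[j]\in\{1,2\}$, so that the sides alternate. For a sequence $1=\rho_1\ge\rho_2\ge\dots\ge\rho_{K+1}=0$, denote

$$w_j=\rho_j-\rho_{j+1},\qquad m_j=\mu_{[j]}+\sigma_{[j]}(1-\rho_j^2).\tag{3.1}$$

The sequence is *admissible of length $K$* if

$$hw_j\le\sqrt{m_jm_{j+1}}\qquad(1\le j\le K).\tag{3.2}$$

Let $K_i$ be the least length of an admissible sequence with $[1]=i$.

Inequality (3.2) is preserved when $\rho_j$ is lowered towards $\rho_{j+1}$. Hence $K_i$ is attained by the *greedy sequence*, in which $\rho_{j+1}$ is the smallest number in $[0,\rho_j]$ satisfying (3.2). Equality holds whenever this number is positive, so each step solves a quadratic equation.

The lengths are finite. Indeed, if $\mu_{[1]}>0$, the greedy sequence has $\rho_2<1$ and $m_1m_2>0$. Every step that does not reach zero then has $hw_j\ge\sqrt{m_1m_2}$. Prefixing a term equal to $1$ changes the starting side, so $|K_1-K_2|\le1$.

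**Theorem 3.1.** *Under the above assumptions, $(\mu_1,\mu_2)$ is reachable with $\min(K_1,K_2)$ products. It is not reachable with fewer than $\max(K_1,K_2)-1$ rounds.*

The two assertions are proved in §§3.2 and §§3.3.

### 3.2 The Method

Take a greedy sequence of length $K=\min(K_1,K_2)$. It has $\rho_2<1$, since otherwise its first term could be deleted. Then $m_j>0$ for $j\ge2$, so the sequence decreases strictly. Extend it by $\rho_0=1$ and $\rho_{K+2}=0$. Define $m_j,w_j,\theta_{ij}$ for the extended sequence by (3.1) and Lemma 2.2, and put

$$\lambda_j=\rho_j-\rho_{j+2}\quad(0\le j\le K),\qquad c_{ij}=\mu_{[j]}+\sigma_{[j]}(1-\rho_i\rho_j).$$

The numbers $\lambda_j$ are positive and sum to one on each side. Congruences below are modulo 2.

> **Alternating Excessive Gap Method**
>
> 1. Let $z_{-2}=z_{-1}=\ell_{-2}=\ell_{-1}=0$.
> 2. For $j=0,\dots,K$, find $z_j\in E_{[j]}$ with $\ell_j-\ell_{j-2}\in\lambda_j\partial g^0_{[j]}(z_j)$, where $d_j=z_j-z_{j-2}$ and
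> $$\ell_j=\sum_{\substack{0\le i\le j\\ i\equiv j}}(\theta_{i,j+2}-c_{i,j+2})\,d_i+S\sum_{\substack{0\le i<j\\ i\not\equiv j}}\Big(\frac{\theta_{i,j+2}}h-\rho_i+\rho_{j+2}\Big)d_i .$$
> 3. Return $\bar z=\sum_{j=0}^K\lambda_jz_j$.

The coefficient of $z_j$ in $\ell_j$ is $-\kappa_j$, where $\kappa_j=c_{j,j+2}-\theta_{j,j+2}>0$. So step 2 is a problem of the form (2.3). Moreover,

$$\kappa_j-\lambda_j\sigma_{[j]}\ge\mu_{[j]}+\sigma_{[j]}(1-\rho_j)(1+\rho_{j+2})\ge0 .$$

Thus step 2 minimizes $g_{[j]}$ plus a linear function and a nonnegative multiple of the prox-function, as the subproblems of [11, 14] do. It needs no product for $j=0$ and one product for each $j\ge1$. The sums in $\ell_j$ are combinations of the current points, the partial sums of $\rho_id_i$, and the vectors in the proof of Lemma 2.2. A bounded number of stored vectors is therefore enough.

*Proof of the first assertion of Theorem 3.1.* Fix $z\in\operatorname{dom}G$, and call its two components $z_{K+1}$ and $z_{K+2}$ according to their sides. With $d_j=z_j-z_{j-2}$ for $0\le j\le K+2$, we have $z=\sum_jd_j$ and $\bar z=\sum_j\rho_jd_j$. Let $G^0(z)=g_1^0(x)+g_2^0(u)$. Then

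$$\Delta(\bar z,z)-\tfrac12\|z\|_\mu^2=G^0(\bar z)-G^0(z)+\Omega,$$

where

$$\begin{aligned}\Omega&=\langle Sz,\bar z\rangle+\tfrac12\|\bar z\|_\sigma^2-\tfrac12\|z\|_\sigma^2-\tfrac12\|z\|_\mu^2\\&=-\sum_j\frac{m_j}2\|d_j\|^2-\sum_{i<j}\big\langle d_j,\;c_{ij}d_i+(\rho_i-\rho_j)Sd_i\big\rangle .\end{aligned}$$

Add the nonnegative sum (2.4) to $\Omega$. The squares cancel. The terms with $i=j-1$ cancel too, because $\theta_{j-1,j}=hw_{j-1}$ and $d_{j-1}\perp d_j$. What remains is

$$\Omega\le\sum_{j=0}^K\langle d_{j+2},\ell_j\rangle .$$

Lemma 2.1, applied on each side, shows that $G^0(\bar z)-G^0(z)$ is at most the negative of this sum. This proves (2.1). ∎

### 3.3 The Lower Bound

A sequence that satisfies (3.2) in the opposite direction produces a hard instance.

**Lemma 3.1.** *Let $\mu_1,\mu_2>0$, and let $1=\rho_1>\dots>\rho_{K+1}=0$ satisfy $hw_j\ge\sqrt{m_jm_{j+1}}$ for $1\le j\le K$. Then there are a chain of length $K$ with $\|H\|\le h$ and a point $z=(x,u)$ with $x\ne0$ and $u\ne0$ such that*

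$$\Delta(\bar z,z)\ge\tfrac12\|z\|_\mu^2$$

*for every $\bar z$ orthogonal to the last level. Each $g_i^0$ is linear.*

*Proof.* Set $w_0=w_{K+1}=J_{K+1}=0$. Choose any $J_0>0$, and define

$$J_j=\frac{m_j-\sigma_{[j]}\rho_jw_{j-1}}{m_j+\sigma_{[j]}\rho_jw_j}\,J_{j-1}\quad(1\le j\le K),\qquad \zeta_j=\sqrt{\frac{w_{j-1}J_{j-1}+w_jJ_j}{m_j}}\quad(1\le j\le K+1).$$

With $\rho_0=1$, the first numerator equals $\mu_{[j]}+\sigma_{[j]}(1-\rho_j\rho_{j-1})$. So all these numbers are positive. The two definitions give

$$\sigma_{[j]}\rho_j\zeta_j^2=J_{j-1}-J_j\qquad(1\le j\le K).\tag{3.3}$$

Level $j$ consists of one unit vector $e_j\in E_{[j]}$. Put $\alpha_j=J_j/(\zeta_j\zeta_{j+1})$ for $1\le j\le K$ and $\alpha_0=\alpha_{K+1}=0$. Define

$$Se_j=\alpha_{j-1}e_{j-1}-\alpha_je_{j+1},\qquad G(y)=\tfrac12\|y\|_\sigma^2-\frac{J_0}{\zeta_1}\langle e_1,y\rangle,\qquad z=\sum_j\zeta_je_j,$$

with $S=0$ on the orthogonal complement of the family. This is a chain, since $S$ is tridiagonal.

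To bound $\|S\|$, let $\pi_j=\sqrt{m_j}\,\zeta_j$. Then $\alpha_j\pi_j\pi_{j+1}=J_j\sqrt{m_jm_{j+1}}\le hw_jJ_j$, and hence

$$\pi_j(\alpha_{j-1}\pi_{j-1}+\alpha_j\pi_{j+1})\le h(w_{j-1}J_{j-1}+w_jJ_j)=h\pi_j^2 .$$

The Schur test gives $\|S\|\le h$.

Write $\langle\bar z,e_j\rangle=\tau_j\zeta_j$, where $\tau_{K+1}=0$. A component of $\bar z$ outside the span of the family can only increase $G(\bar z)$. Therefore

$$\Delta(\bar z,z)\ge\sum_{j=1}^K\Big[\frac{\sigma_{[j]}}2\tau_j^2\zeta_j^2+\tau_j(J_j-J_{j-1})\Big]+J_0-\tfrac12\|z\|_\sigma^2 .$$

By (3.3), each bracket is minimized at $\tau_j=\rho_j$. In addition,

$$J_0+\sum_{j=1}^K\rho_j(J_j-J_{j-1})=\sum_{j=1}^Kw_jJ_j=\frac12\sum_{j=1}^{K+1}m_j\zeta_j^2 .$$

It follows that $\Delta(\bar z,z)\ge\frac12\sum_j\big(m_j-\sigma_{[j]}(1-\rho_j^2)\big)\zeta_j^2=\frac12\|z\|_\mu^2$. ∎

*Proof of the second assertion of Theorem 3.1.* Suppose that a method uses $K-1$ rounds, where $K<K_i$. No admissible sequence of length $K$ starts on side $i$. By compactness, this remains true after $\mu_1$ and $\mu_2$ are both increased by a small $\varepsilon>0$.

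Take the first $K$ terms of the greedy sequence for the increased parameters, and append $\rho_{K+1}=0$. The first $K-1$ steps satisfy (3.2) with equality, and the last step violates it. Lemmas 3.1 and 2.3 give an instance on which the output satisfies $\Delta(\bar z,z)\ge\frac12\|z\|_\mu^2+\frac\varepsilon2\|z\|^2$ with $z\neq0$. So (2.1) fails. ∎

### 3.4 The Settings of METHOD 1 and METHOD 2

In these two settings the remaining difference of one round can be removed.

**Theorem 3.2.** *Let $\sigma_1=\sigma_2=0$. The pair $(\mu_1,\mu_2)$ is reachable in $N$ rounds if and only if $\mu_1\mu_2\ge h^2/(N+1)^2$. For domains contained in the balls of radii $R_1,R_2$, the smallest duality gap that can be guaranteed in $N$ rounds is $hR_1R_2/(N+1)$.*

*Proof.* Let $n=N+1$. For sufficiency, rescale so that $\mu_1=\mu_2=1$ and $\|S\|\le n$. Start from $v_{-1}=v_0=0$, and for $k=0,\dots,N$ compute

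$$z_k=\arg\min_y\Big\{G(y)+\langle Sv_k,y\rangle+\frac n2\|y-v_{k-1}\|^2\Big\},\qquad v_{k+1}=2z_k-v_{k-1}.$$

This takes $N$ rounds, since $Sv_0=0$. Fix $z\in\operatorname{dom}G$, write $\tilde v_k=v_k-z$, and let

$$\mathcal E_k=\frac n4\big(\|\tilde v_{k+1}\|^2+\|\tilde v_k\|^2\big)+\frac12\langle S\tilde v_k,\tilde v_{k+1}\rangle\ge0 .$$

The optimality condition for $z_k$ gives

$$\Delta(z_k,z)\le-\Big\langle S\tilde v_k+\frac n2(\tilde v_{k+1}-\tilde v_{k-1}),\ \frac{\tilde v_{k+1}+\tilde v_{k-1}}2\Big\rangle=\mathcal E_{k-1}-\mathcal E_k .$$

Since $\mathcal E_{-1}=\frac n2\|z\|^2$, the mean of $z_0,\dots,z_N$ satisfies (2.1).

For necessity, let $\mu_1\mu_2=h^2/n^2$, and apply Lemma 3.1 with $K=n$ and $w_j=1/n$. With Lemma 2.3, this excludes every pair of strictly smaller parameters, and hence every pair with a smaller product.

For the duality gap, take $\mu_1=hR_2/(nR_1)$ and $\mu_2=hR_1/(nR_2)$. Condition (2.1) gives the upper bound. In Lemma 3.1 we now have $J_1=\dots=J_K=J_0$, so $\mu_1\|x\|^2=\mu_2\|u\|^2=J_0$. The choice $J_0=hR_1R_2/n$ gives $\|x\|=R_1$ and $\|u\|=R_2$. Add the indicators of the two balls to $g_1,g_2$. The instance remains a chain, and the gap is at least $J_0$. ∎

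**Theorem 3.3.** *Let $\sigma_1=0$, $\sigma_2=\sigma>0$, $L=h^2/\sigma$ and $N\ge1$. The pair $(\mu_1,0)$ is reachable in $N$ rounds if and only if*

$$\mu_1\ge L\tan^2\frac{\pi}{2N+2},$$

*and then $N$ products suffice. For $\operatorname{dom}g_1$ contained in the ball of radius $R_1$, the smallest duality gap that can be guaranteed with either budget is $\frac12LR_1^2\tan^2\frac\pi{2N+2}$.*

*Proof.* Let $K=N+1$, $[1]=2$ and $0<\vartheta\le\pi/(2K)$. Put $\mu_1=L\tan^2\vartheta$, $\mu_2=\sigma\cot^2K\vartheta$, $\phi_j=(K+1-j)\vartheta$, and

$$\rho_j=\frac{\sin\phi_j}{\sin K\vartheta}\quad(j\text{ odd}),\qquad\rho_j=\frac{\sin\phi_j}{\cos\vartheta\,\sin K\vartheta}\quad(j\text{ even}).$$

For even $j$ we have $m_j=\mu_1$. For odd $j$ we have $m_j=\sigma\cos^2\phi_j/\sin^2K\vartheta$, and each step adjacent to $\rho_j$ equals $\tan\vartheta\cos\phi_j/\sin K\vartheta$. So (3.2) holds with equality throughout.

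If $\vartheta=\pi/(2K)$, then $\mu_2=0$ and $\rho_2=1$. Deleting $\rho_1$ leaves an admissible sequence of length $N$. Theorem 3.1 gives both upper bounds.

If $\vartheta<\pi/(2K)$, then $\mu_2>0$ and the sequence decreases strictly. By Lemmas 3.1 and 2.3, every method using $N$ rounds has an instance with $\Delta(\bar z,z)>\frac{\mu_1}2\|x\|^2$. So $(\mu_1,0)$ is not reachable. For the duality gap, choose $J_0$ so that $\|x\|=R_1$, add the indicator of the ball to $g_1$, and let $\vartheta\to\pi/(2K)$. ∎

## 4 Excessive Gap Method with Smooth Terms

This section treats the full problem (1.1) without strong convexity. In the notation (2.2), the quantity (1.3) is $T(a_1,a_2,c)=\int_0^1q(s)\,ds$, where

$$q(s)=\frac12\sum_\pm\sqrt{c+\frac{(\sqrt{a_1}\pm\sqrt{a_2})^2}{2s}} .$$

Let $q_-$ be half the difference of the two roots. Then $q^2+q_-^2=c+(a_1+a_2)/(2s)$ and $qq_-=\sqrt{a_1a_2}/(2s)$. For a nonzero triple $(a_1,a_2,c)$, we therefore have

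$$\Big(1-\frac{a_1}{2sq^2}\Big)\Big(1-\frac{a_2}{2sq^2}\Big)=\frac c{q^2}.\tag{4.1}$$

Both factors are nonnegative, since $q^2\ge\max\{a_1/(2s),\,a_2/(2s),\,c\}$.

**Theorem 4.1.** *For each $\varepsilon\in(0,1)$ there is $N_0$ such that the following holds for all $N\ge N_0$, all $L_1,L_2,h\ge0$ and all $\mu_1,\mu_2>0$.*

*(a) If $T\le(1-\varepsilon)N$, then $(\mu_1,\mu_2)$ is reachable in $N$ rounds.*

*(b) If $T\ge(1+\varepsilon)N$, then it is not reachable in $N$ rounds, even when $g_1=g_2=0$.*

Normalize $\mu_1=\mu_2=1$. It suffices to take $(a_1,a_2,c)=N^2(A_1,A_2,C)$ for a fixed triple, and to show that for large $N$ the parameters are reachable if $T(A_1,A_2,C)<1$ and not reachable if $T(A_1,A_2,C)>1$.

To justify this, note that $T$ is continuous and homogeneous of degree $1/2$, and that $T^2\ge\max(2a_1,2a_2,c)$. The class of instances grows with each parameter. Every point of the compact set $\{T\le1-\varepsilon\}$ has a neighbourhood lying coordinatewise below one triple with $T<1$. Every point of the compact set $\{T=1+\varepsilon\}$ has a neighbourhood in $\mathbb R^3_+$ lying above one triple with $T>1$. Finite subcovers give $N_0$, and triples with larger $T$ can be scaled down.

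In §§4.1 and §§4.2, $q$ and $T$ refer to the fixed triple $(A_1,A_2,C)$.

### 4.1 The Method

Choose numbers $0=s_0<s_1<\dots<s_N=s_{N+1}=1$. For $1\le k\le N+1$ and $i=1,2$, put

$$\omega_k=s_k-s_{k-1},\quad\tau_k=\frac{\omega_k}{s_k+s_{k-1}},\quad\rho_k=1-\frac{2s_ks_{k-1}}{s_k+s_{k-1}},\quad m_k^i=1-a_i\omega_k\tau_k .$$

The numbers $\lambda_k=\rho_k-\rho_{k+1}$, $1\le k\le N$, are positive and sum to one.

**Lemma 4.1.** *Suppose that $c>0$, that all $m_k^i$ are nonnegative, and that*

$$c\lambda_k^2\le\min\big(m_k^1m_{k+1}^2,\ m_k^2m_{k+1}^1\big)\qquad(1\le k\le N),\tag{4.2}$$

*where the superscripts of $m$ denote sides. Then $(1,1)$ is reachable in $N$ rounds, with one proximal step for each $g_i$ per round.*

*Proof.* The method generates $z_1,\dots,z_N\in E$. Let $z_0=0$, let $z_{N+1}=z\in\operatorname{dom}G$ be arbitrary, and write $d_k=z_k-z_{k-1}$. Define $y_1=0$ and

$$s_ky_k=s_{k-1}(y_{k-1}+\tau_{k-1}d_{k-1})+\omega_kz_{k-1}\qquad(2\le k\le N+1).$$

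Round $k$ returns $p_k=\nabla\Phi(y_k)$ and, for $k\ge2$, the vector $Sd_{k-1}$. The output is $\bar z=y_{N+1}$. Summing the recursion gives

$$\bar z=\sum_k(1-s_k+s_k\tau_k)d_k=\sum_k\rho_kd_k=\sum_k\lambda_kz_k .$$

Let $D=\operatorname{diag}(a_1I,a_2I)$. For any vector $e$, bound $\Phi(y_{k-1}-e)$ from below by convexity at $y_k$, and from above by smoothness at $y_{k-1}$. This gives

$$\Phi(y_k)-\Phi(y_{k-1})\le\langle p_k,y_k-y_{k-1}\rangle+\langle p_k-p_{k-1},e\rangle+\tfrac12\langle De,e\rangle .$$

Take $e=\tau_kd_k-\tau_{k-1}d_{k-1}$, multiply by $s_{k-1}$, and sum over $2\le k\le N+1$. Add the inequalities $\Phi(y_k)-\Phi(z)\le\langle p_k,y_k-z\rangle$ with weights $\omega_k$. By the recursion, the vector paired with $p_k$ is $\omega_k(z_k-z)-s_k\tau_{k+1}d_{k+1}$ for $k\le N$, and it is zero for $k=N+1$. Hence

$$\Phi(\bar z)-\Phi(z)\le\frac12\sum_{k=1}^{N+1}\omega_k\tau_k\langle Dd_k,d_k\rangle-\sum_{k=1}^N\Big\langle d_{k+1},\ \sum_{l\le k}\omega_lp_l+s_k\tau_{k+1}(p_k+\tau_kDd_k)\Big\rangle .$$

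We also have

$$\langle Sz,\bar z\rangle-\frac12\|z\|^2=-\frac12\sum_{k=1}^{N+1}\|d_k\|^2-\sum_{k=1}^N\Big\langle d_{k+1},\ z_k+\sum_{l\le k}(\rho_l-\rho_{k+1})Sd_l\Big\rangle .$$

Split the components of $d_1,\dots,d_{N+1}$ into two alternating sequences, one starting in $E_1$ and one in $E_2$. By (4.2), Lemma 2.2 applies to both, with $h=\sqrt c$, $w_k=\lambda_k$ and the numbers $m^i_k$. Add the two nonnegative sums (2.4) to the sum of the last two right sides. All squares cancel, and so do the terms $\lambda_k\langle d_{k+1},Sd_k\rangle$. We obtain

$$\Phi(\bar z)-\Phi(z)+\langle Sz,\bar z\rangle-\tfrac12\|z\|^2\le\sum_{k=1}^N\langle d_{k+1},\ell_k\rangle,\qquad \ell_k=b_k-(I+s_k\tau_k\tau_{k+1}D)z_k .$$

Here $b_k$ is a fixed linear function of $p_1,\dots,p_k$ and of $d_l,Sd_l$ for $l<k$. So it is known after round $k$. Choose the two components of $z_k$ by (2.3), with $g=g_1$ and $g=g_2$. Lemma 2.1 then gives (2.1). ∎

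*Proof of Theorem 4.1(a).* Let $T<1$. After a small increase of the triple, assume $A_1,C>0$. The function $2\varphi\,q(\varphi^2)$ extends to a continuous positive function of $\varphi\in[0,1]$. So the equation $\int_0^{\varphi(t)^2}q=Tt$ defines a continuously differentiable, strictly increasing function $\varphi$ from $[0,1]$ onto itself.

Let $s=\varphi^2$. Then $\dot s=T/q(s)$ and $2\dot\varphi^2=T^2/(2sq^2)$ for $t>0$. By (4.1) and $T<1$, throughout $[0,1]$ we have

$$1-2A_i\dot\varphi^2\ge1-T^2,\qquad C\dot s^2\le T^2\,(1-2A_1\dot\varphi^2)(1-2A_2\dot\varphi^2).\tag{4.3}$$

Take $s_k=s(k/N)$ for $k\le N$. We have

$$\omega_k\tau_k\le2(\sqrt{s_k}-\sqrt{s_{k-1}})^2=O(N^{-2}),\qquad 1-\rho_k=\tfrac12(s_k+s_{k-1}-\omega_k\tau_k).$$

Thus, uniformly in $1\le k\le N$,

$$\min(m_k^i,m_{k+1}^i)\ge1-2A_i\dot\varphi(k/N)^2-o(1),\qquad N\lambda_k\le\dot s(k/N)+o(1).$$

In view of (4.3), Lemma 4.1 applies for all large $N$. ∎

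### 4.2 The Lower Bound

In the instance below, $H$, $f_1$ and $f_2$ share the same coordinates, and their shares of the gap vary along the chain.

*Proof of Theorem 4.1(b).* Let $T>1$, and choose $\delta\in(0,1)$ with $\int_\delta^1q>1$. Scale the triple down so that $\int_\delta^1q=1$. Let $n=N+1$. Because of this scaling, it is enough to construct a chain of length $n$ with $L_i\le(1+o(1))A_in^2$ and $\|H\|\le(1+o(1))\sqrt C\,n$.

**Step 1: the profiles.** Let $s:[0,1]\to[\delta,1]$ solve $\dot s=1/q(s)$, with $s(0)=\delta$ and $s(1)=1$. Put $\pi_i=A_i\dot s^2/(2s)$. By (4.1), we have $0\le\pi_i\le1$ and $(1-\pi_1)(1-\pi_2)=C\dot s^2$.

We define smooth nonnegative functions $J_0,J_1,J_2$ with sum $J$. If $C>0$, fix their proportions by $J_i=\pi_i(J_0+J_i)$ for $i=1,2$. If $C=0$, assume by symmetry that $A_1\ge A_2$. Then $\pi_1=1$, and the same relations hold with $J_0=J_2=0$. In both cases, determine $J>0$ by the linear equation

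$$\dot J=-\frac{\dot s}{2s}(J_1+J_2),\qquad J(0)=1 .$$

Each $J_i$ is either positive everywhere or identically zero. For $i=1,2$, define $X_i=\dot s\,(J_0+J_i)$, and define $P_i$ by

$$\dot P_i+\dot J_i=-\frac{\dot s}{2s}J_i,\qquad P_i(0)=\tfrac12J_0(0).\tag{4.4}$$

These definitions give

$$P_1+P_2=J_0,\qquad J_0^2=CX_1X_2,\qquad J_i^2=A_iX_i\frac{\dot s}{2s}J_i .\tag{4.5}$$

They also give $\frac d{dt}(sJ)=\frac12(X_1+X_2)$, and therefore

$$J(1)=\delta+\frac12\int_0^1(X_1+X_2)\,dt .\tag{4.6}$$

**Step 2: the operator.** Level $k$ consists of $e_k^1\in E_1$ and $e_k^2\in E_2$, for $1\le k\le n+1$. Let $\Pi_k$ be the projection onto the first $k$ levels. With $t_k=(k-1)/n$, put

$$x_k=\sqrt{X_1(t_k)}\,e^1_k,\qquad u_k=\sqrt{X_2(t_k)}\,e_k^2,\qquad z=(z^1,z^2)=\Big(\sum_kx_k,\sum_ku_k\Big).$$

If $C=0$, take $H=0$. Otherwise let $H$ be the tridiagonal operator with

$$\langle Hx_k,u_{k+1}\rangle=-\langle Hx_{k+1},u_k\rangle=\frac n2J_0(t_k)\qquad(1\le k\le n),$$

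$$\langle Hx_k,u_k\rangle=\frac n2\big[(P_1-P_2)(t_k)-(P_1-P_2)(t_{k-1})\big]\qquad(2\le k\le n),$$

and all other entries zero. Its diagonal entries are $O(1)$. By (4.5), the entries next to the diagonal have modulus $(1+o(1))\sqrt C\,n/2$. Hence $\|H\|\le(1+o(1))\sqrt C\,n$.

Let $r^i$ be the component of $Sz$ in $E_i$, with coordinates $r_k^i$. Telescoping gives

$$\langle\Pi_kr^i,z^i\rangle=nP_i(t_k)\qquad(1\le k\le n).\tag{4.7}$$

When $C=0$, both sides vanish. In either case $r^i_1=O(n)$, and $r_k^i=O(1)$ for $2\le k\le n$.

**Step 3: the smooth terms.** Fix $i$, and suppose first that $J_i>0$. For $1\le k\le n$, put

$$\gamma_k=\frac{nJ_i(t_k)}{\sqrt{X_i(t_{k+1})}},\qquad p_k=\Pi_kr^i+\gamma_ke^i_{k+1}.$$

By (4.7), $\langle p_k,z^i\rangle=n(P_i+J_i)(t_k)$. By (4.4) and (4.5), uniformly in $k<n$,

$$\langle p_k-p_{k+1},z^i\rangle=(1+o(1))\frac{\dot sJ_i}{2s}(t_k),\qquad\gamma_k\,|\gamma_k-r^i_{k+1}|=(1+o(1))A_in^2\,\frac{\dot sJ_i}{2s}(t_k).$$

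So there is a number $L_i=(1+o(1))A_in^2$ with

$$\langle p_k-p_{k+1},z^i\rangle\ge\gamma_k\,|\gamma_k-r^i_{k+1}|/L_i\qquad(1\le k<n).\tag{4.8}$$

Define

$$f_i(y)=\max\Big\{\langle p,z^i-y\rangle-\frac{\|p\|^2}{2L_i}\ :\ p\in\operatorname{conv}(p_1,\dots,p_n)\Big\}.$$

This function is convex and satisfies $f_i(z^i)\le0$. Its gradient is the negative of the maximizer and is $L_i$-Lipschitz.

To check the chain property, let $y$ be orthogonal to the levels above $k$. Let $p$ maximize the same expression over $\operatorname{conv}(p_1,\dots,p_k)$, and put $\eta=z^i-y-p/L_i$. Then $\langle p_l-p,\eta\rangle\le0$ for $l\le k$. For $l>k$, the vector $p_l-p_k$ lies in the levels above $k$, and its coordinate $k+1$ is $r_{k+1}^i-\gamma_k$. The same coordinate of $p$ lies in $[0,\gamma_k]$, and the later coordinates of $p$ vanish. Thus (4.8) gives

$$\langle p_l-p_k,\eta\rangle\le\langle p_{k+1}-p_k,z^i\rangle+\gamma_k\,|\gamma_k-r^i_{k+1}|/L_i\le0 .$$

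So $p$ is the maximizer over the whole convex hull. The value and the gradient at $y$ involve only the levels up to $k+1$.

If $J_i\equiv0$, then $P_i$ is constant and $r_k^i=0$ for $2\le k\le n$. In this case put $p_n=\Pi_1r^i$ and take the affine function $f_i(y)=\langle p_n,z^i-y\rangle$.

**Step 4: the gap.** Take $G=0$, and let $\bar z=(\bar z^1,\bar z^2)$ be orthogonal to level $n+1$. The vector $r^i-p_n$ lies in that level. Moreover, $\|p_n\|^2/L_i=O(1)$ when $J_i>0$. Hence

$$f_i(\bar z^i)-f_i(z^i)+\langle r^i,\bar z^i\rangle\ge\langle p_n,z^i\rangle-O(1)=n(P_i+J_i)(1)-o(n).$$

Adding over $i$ gives $\Delta(\bar z,z)\ge nJ(1)-o(n)$. On the other hand, $\|z\|^2=n\int_0^1(X_1+X_2)\,dt+o(n)$. By (4.6),

$$\Delta(\bar z,z)-\tfrac12\|z\|^2\ge\delta n-o(n),$$

where the error term does not depend on $\bar z$. The right side is positive for large $n$, and Lemma 2.3 completes the proof. ∎

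### 4.3 The Duality Gap

**Corollary 4.1.** *For domains contained in the balls of radii $R_1,R_2>0$, the smallest duality gap that can be guaranteed in $N$ rounds is $(1+o(1))\Gamma_N$ as $N\to\infty$, uniformly in $L_1,L_2,h,R_1,R_2$. Here*

$$\Gamma_N=\inf\big\{\tfrac12(\mu_1R_1^2+\mu_2R_2^2):\ \mu_1,\mu_2>0,\ T\le N\big\}.$$

*Proof.* Fix $\varepsilon$ and $N\ge N_0$. Multiplying both parameters by $\nu^2\ge1$ divides $T$ by at least $\nu$. So Theorem 4.1(a) gives the upper bound $(1-\varepsilon)^{-2}\Gamma_N$.

For the lower bound, consider chains of length $N+1$ with $G=0$ and constants $L_1,L_2,h$. Collect the triples $(\|x\|^2,\|u\|^2,\gamma)$ such that $z=(x,u)$ lies in the span of the family of such a chain and $\Delta(\bar z,z)\ge\gamma$ for all $\bar z$ orthogonal to the last level. Direct sums and the scalings $\mathcal L\mapsto t^2\mathcal L(\cdot/t)$ show that these triples form a convex cone containing zero.

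Let $\gamma^*$ be the supremum of $\gamma$ subject to $\|x\|\le R_1$ and $\|u\|\le R_2$. By Lemma 2.3, with the indicators of the balls as $g_1,g_2$, no method guarantees a gap below $\gamma^*$. In particular, $\gamma^*$ is finite.

Since zero is strictly feasible, Lagrange duality gives $\mu_1,\mu_2\ge0$ such that $\gamma^*=\frac12(\mu_1R_1^2+\mu_2R_2^2)$ and $\gamma\le\frac12\|z\|_\mu^2$ on the whole cone. The chains constructed for Theorem 4.1(b) then force $T<(1+\varepsilon)N$ for every pair of strictly larger parameters. Hence $\Gamma_N\le(1+\varepsilon)^2\gamma^*$. ∎

## 5 The Conic Least Squares Problem

Collecting the equality, inequality and cone constraints of [14], we can write the conic least squares problem as

$$\min_u\|Au-b\|^2\quad\text{s.t.}\quad Mu-d\in\mathcal C^*,$$

where $\mathcal C$ is the closed convex cone of multipliers. The Primal Range-Space Condition of [14] says that $M^*\mathcal C$ lies in the range of $A^*$. The next result requires neither bounded feasible sets nor a constraint qualification.

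**Corollary 5.1.** *Let $u^*$ be a solution. A point $\bar u$ with*

$$\|A\bar u-b\|^2+\frac1{2\mu_1}\operatorname{dist}(M\bar u-d,\mathcal C^*)^2\le\|Au^*-b\|^2+\frac{\mu_2}2\|u^*\|^2\tag{5.1}$$

*can be computed in each of the following cases.*

*(a) With $N$ rounds of products with $M$ and $M^*$, if $\mu_1,\mu_2>0$ and $\mu_1\mu_2\ge\|M\|^2/(N+1)^2$.*

*(b) With $N\ge1$ products with $MA^\dagger$ or its adjoint, if the Primal Range-Space Condition holds, $\mu_2=0$, $\mu_1>0$, and $\mu_1\ge\frac12\|MA^\dagger\|^2\tan^2\frac\pi{2N+2}$.*

*Proof.* For (a), apply Theorem 3.2 to $\mathcal L(x,u)=\langle x,Mu-d\rangle-\|Au-b\|^2$ with $x\in\mathcal C$. The right side of (1.2) is the negative of the left side of (5.1). Taking $u=u^*$ shows that the left side of (1.2) is at least the negative of the right side of (5.1).

For (b), use the variable $w=Au$ in the range of $A$, with $H=(MA^\dagger)^*$ and $g_2(w)=\|w-b\|^2$. Apply Theorem 3.3 with $\sigma=2$, and set $\bar u=A^\dagger\bar w$. The range-space condition gives $\langle x,MA^\dagger Au^*\rangle=\langle x,Mu^*\rangle$ for $x\in\mathcal C$, so the same comparison applies. ∎

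Besides the products, both methods use projections onto $\mathcal C$. The first also solves systems with shifts of $A^*A$, as the modified METHOD 1 does.

**Remark.** The hard instances of §§3.4 are Lagrange functions of this form with equality constraints only. They have $A=0$ in Theorem 3.2, when the chain starts on side $1$, and $A=I$ in Theorem 3.3. So a deterministic method that only multiplies by the coupling operator cannot guarantee (1.2) with smaller parameters than those of Corollary 5.1. The lower bounds do not cover randomized methods, non-Euclidean prox-functions, or the succinct dual form of [14], which takes a generalized inverse of the constraint operator.
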